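# Effective laws of Stokes–Darcy designs with Beavers–Joseph–Saffman coupling: a sharp planar bound and its failure in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flow laws that can be obtained by rearranging a Stokes fluid and a Darcy medium of permeability $K$, with Beavers–Joseph–Saffman friction on the interface and all material coefficients fixed. In two dimensions, a Darcy law with permeability tensor $\mathbf K(x)$ is a limit of designs if and only if $\det\mathbf K\le K^2$. The bound assumes neither periodicity nor uniform regularity of the interfaces. It follows from a domain-independent inequality for the determinant of two vector fields, involving their symmetric gradients and tangential traces. In three dimensions there is no restriction: every bounded, symmetric, nonnegative force-to-velocity operator, local or nonlocal, is a limit of designs. Both characterizations hold for every prescribed fluid volume. In particular, the volume-constrained infimum of the total dissipation is zero.

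**Keywords:** Topology optimization, Stokes–Darcy systems, Beavers–Joseph–Saffman condition, G-closure, effective permeability, Korn inequality

## 1. Introduction

Filters, membranes and vuggy rocks contain open regions of viscous fluid next to porous material. The usual model joins the Stokes equations to Darcy's law through the friction condition of Beavers and Joseph [1] and Saffman [2], abbreviated BJS. Jäger and Mikelić [3] justified this condition for a flat interface, and Layton, Schieweck and Yotov [4] analyzed the coupled problem.

In topology optimization, the two regions are commonly distinguished by bulk coefficients alone [5, 6]. Zhou, Li and Zhu [7] recently retained the BJS term. They proved existence of optimal designs for a diffuse model with fixed regularization parameters and an Eikonal constraint on the level-set function. For impermeable obstacles with Navier friction, Bucur, Chambolle, Giacomini and Nahon [8] obtained existence under a perimeter penalty. Both results limit the complexity of the interface. We ask what the sharp-interface model of [7, Section 2.1] can produce without such a limit: *which media can be imitated by changing only the geometry?*

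Periodic Stokes–Darcy mixtures were homogenized by Arbogast and Lehr [9], with the permeability scaled as the square of the period. Equivalent permeabilities have also been computed for particular geometries [10] and for single cavities [11]. To our knowledge, the set of all limits at fixed coefficients has not been studied.

In the theory of composites, such a set is called a G-closure [12]. Planar polycrystals preserve the determinant of the conductivity [13, 14], whereas three-dimensional polycrystals can attain its arithmetic mean [15]. Camar-Eddine and Seppecher determined the closures of the three-dimensional diffusion and elasticity functionals when the coefficients have unbounded contrast [16, 17]. Here no coefficient may vary, and the fluid cannot be treated as a conducting phase. If cavities were infinitely permeable, every mixture would satisfy $\mathbf K\ge KI$. The planar set found below contains only one such tensor, namely $KI$.

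We obtain three results.

- In the plane, every Darcy law that is a limit of designs satisfies $\det\mathbf K\le K^2$.
- Every permeability field satisfying this bound is attained, for any fluid volume and any positive BJS coefficient.
- In three dimensions, every coercive quadratic dissipation law is attained, again for any fluid volume.

The constructions use two effects of interfacial friction. A small round cavity acts as an obstacle, while a thin lens moves in its normal direction almost without dissipation. The difficulty in the planar bound is to exclude all other mechanisms, because Korn's constant is uncontrolled and friction acts on only one velocity component. Cianchi and Maz'ya [18] proved domain-independent inequalities for the symmetric gradient using the full boundary trace. Our inequality uses only the tangential trace. Its proof borrows the inversion formula for Fourier modes of a transport equation from tomography [19].

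Section 2 formulates the problem and states the theorems. Section 3 proves the planar bound. Sections 4 and 5 construct the local and nonlocal limits, and Section 6 concludes. Two supporting lemmas are proved in Appendix A.

## 2. Design model and attainable laws

### 2.1. Sharp-interface model

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Fix $\mu,K,\alpha>0$ and put $\beta=\alpha\mu/\sqrt K$. The norm and inner product of $L^2(\Omega)^d$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

Let $\mathcal V_0$ be the $L^2$ closure of the smooth, compactly supported, divergence-free fields. Fix any closed space $\mathcal V$ of divergence-free $L^2$ fields that contains $\mathcal V_0$. The choice $\mathcal V=\mathcal V_0$ describes an impermeable outer wall.

A *design* is a fluid region $F$ with $\overline F\subset\Omega$ that is a finite union of Lipschitz domains with disjoint closures. For $u\in\mathcal V$, set

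$$
E_F(u)=2\mu\int_F|\mathcal E(u)|^2\,dx+\beta\int_{\partial F}|P_\tau u|^2\,ds .
$$

Here $\mathcal E(u)$ is the symmetric gradient, $P_\tau=I-n\otimes n$, and the trace is taken from $F$. We set $E_F(u)=+\infty$ if $u|_F\notin H^1(F)^d$.

A *permeability field* is a measurable, symmetric, positive definite matrix field $\mathbf K$ with $\mathbf K$ and $\mathbf K^{-1}$ bounded. The dissipation of a *medium* $(F,\mathbf K)$ is

$$
D_{F,\mathbf K}(u)=E_F(u)+\mu\int_{\Omega\setminus F}\mathbf K^{-1}u\cdot u\,dx,
\qquad D_F:=D_{F,KI}.
$$

Minimizing $D_F(u)-2(f,u)$ over $\mathcal V$ is the weak formulation of the Stokes–Darcy system with force $f$, continuous normal flux, balanced normal stress and the BJS condition. We call $D_{\emptyset,\mathbf K}$ the *Darcy law* with permeability $\mathbf K$.

**Lemma 2.1 (Well-posedness).** *The form $D_{F,\mathbf K}$ is lower semicontinuous and coercive on $\mathcal V$.*

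*Proof.* Let $r$ be an infinitesimal rigid motion with $P_\tau r=0$ on the boundary of a component of $F$. Then $r\otimes n$ is symmetric there. By the divergence theorem $\nabla r$ is symmetric, so $r$ is constant. A nonzero constant cannot be normal to the entire boundary, so $r=0$. Korn's inequality now gives $E_F(u)\ge c_F\|u\|_{H^1(F)}^2$, and both assertions follow. ∎

### 2.2. Convergence of laws

Let $\mathcal Q_c$ be the set of lower semicontinuous quadratic forms $Q:\mathcal V\to[0,\infty]$ with $Q(u)\ge c\|u\|^2$. A *law* is an element of $\mathcal Q_c$ for some $c>0$. Its response $R_Qf$ is the minimizer of $Q(u)-2(f,u)$. The map $Q\mapsto R_Q$ is a bijection from $\mathcal Q_c$ onto the symmetric operators on $\mathcal V$ with $0\le R\le c^{-1}I$.

We write $Q_n\to Q$ if

$$
R_{Q_n}f\rightharpoonup R_Qf\quad\text{in }L^2(\Omega)^d\qquad\text{for every }f\in L^2(\Omega)^d .
$$

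By the uniform boundedness principle, a convergent sequence lies in a single $\mathcal Q_c$. On $\mathcal Q_c$ this convergence is compact and metrizable. It is equivalent to Γ-convergence in the weak topology [20, Chapter 13], that is, to the following two conditions.

- **(Γ1)** If $u_n\rightharpoonup u$, then $Q(u)\le\liminf Q_n(u_n)$.
- **(Γ2)** For every $u$ there are $u_n\rightharpoonup u$ with $\limsup Q_n(u_n)\le Q(u)$.

By compactness and lower semicontinuity, it suffices to check (Γ2) on a set that is dense in $\{Q<\infty\}$ for the norm $Q^{1/2}$. An increasing sequence of laws converges to its supremum.

A law $Q$ is *attainable* if $D_{F_n}\to Q$ for some designs $F_n$. It is *attainable with volume $V_0$* if we can also require $|F_n|=V_0$.

### 2.3. Characterization of the limits

**Theorem 2.1 (Planar Darcy laws).** *Let $d=2$ and let $\mathbf K$ be a permeability field. The following are equivalent.*

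1. *The Darcy law with permeability $\mathbf K$ is attainable.*
2. *$\det\mathbf K\le K^2$ almost everywhere.*
3. *This law is attainable with every volume $V_0\in(0,|\Omega|)$.*

**Theorem 2.2 (Three-dimensional laws).** *If $d=3$, every law is attainable with every volume $V_0\in(0,|\Omega|)$.*

The proofs occupy Sections 3–5. To state the consequences for optimization, let $v$ be a divergence-free $L^2$ field. The flow through a design with the boundary flux of $v$ is the minimizer $u_F(v)$ of $D_F$ on $v+\mathcal V_0$.

**Corollary 2.1 (Prescribed boundary fluxes).** *Fix $V_0\in(0,|\Omega|)$.*

*(a) If $d\in\{2,3\}$ and $v\notin\mathcal V_0$, then $\inf_{|F|=V_0}D_F(u_F(v))=0$, and the infimum is not attained.*

*(b) Let $d=3$, let $v_1,\dots,v_N$ be divergence-free $L^2$ fields that are linearly independent modulo $\mathcal V_0$, and let $A$ be a symmetric positive definite $N\times N$ matrix. There are designs of volume $V_0$ such that, for every $v=\sum c_iv_i$,*

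$$
u_{F_n}(v)\rightharpoonup v,\qquad D_{F_n}(u_{F_n}(v))\to Ac\cdot c .
$$

*Proof.* Take $\mathcal V=\mathcal V_0\oplus\operatorname{span}\{v_i\}$, with $v_1=v$ and $N=1$ in (a). Suppose that $D_{F_n}\to Q$ and $Q(v_i)<\infty$ for all $i$. The classes of recovery sequences converge in the finite-dimensional space $\mathcal V/\mathcal V_0$. A recovery sequence for $v$ can therefore be moved into $v+\mathcal V_0$ by adding vanishing multiples of those for the $v_i$. Hence

$$
\limsup D_{F_n}(u_{F_n}(v))\le Q(v).
$$

For (a), use the Darcy law with permeability $K/\theta$ along $v(x)$ and $K\theta$ across it, choosing any axis where $v=0$. Then $Q(v)=\theta\mu\|v\|^2/K$, and we let $\theta\to0$. By Lemma 2.1, no design has zero dissipation.

For (b), set $Q(\sum c_iv_i)=Ac\cdot c$ and $Q=+\infty$ off this span. The fields $u_{F_n}(v)$ are bounded. By (Γ1), their only weak cluster point is $v$ and their energies converge to $Q(v)$. ∎

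## 3. The planar bound

### 3.1. A domain-independent inequality

Write $u\wedge v=u_1v_2-u_2v_1$.

**Lemma 3.1 (Determinant inequality).** *There is an absolute constant $C$ such that, for every bounded Lipschitz open set $F\subset\mathbb R^2$, all $u,v\in H^1(F)^2$ and every disc $B_r$ of radius $r$,*

$$
\Big(\int_{F\cap B_r}|u\wedge v|\,dx\Big)^3\le C\,r\,M\,\Big(\int_F\big(|u|^2+|v|^2\big)dx\Big)^2,
\tag{3.1}
$$

*where*

$$
M=\int_F(|u|+|v|)\big(|\mathcal E(u)|+|\mathcal E(v)|\big)dx+\int_{\partial F}\big(|P_\tau u|^2+|P_\tau v|^2\big)ds .
$$

*Proof. Step 1: a transport equation.* Define $\gamma:\mathbb C\to\mathbb C$ by $\gamma(P)=P^3/\overline P$ and $\gamma(0)=0$. Then $\gamma(sP)=s^2\gamma(P)$ for all real $s$. The real differential $D\gamma$ is globally Lipschitz and satisfies $D\gamma(sP)=sD\gamma(P)$.

For $\xi=(\cos\vartheta,\sin\vartheta)$, put

$$
P(x,\vartheta)=u(x)\cdot\xi+i\,v(x)\cdot\xi,\qquad G(x,\vartheta)=1_F(x)\,\gamma(P(x,\vartheta)).
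$$

Since $\xi\cdot\nabla(u\cdot\xi)=\mathcal E(u)\xi\cdot\xi$, the chain rule gives, in distributions on $\mathbb R^2$,

$$
\xi\cdot\nabla G
=1_F\,D\gamma(P)\big[\mathcal E(u)\xi\cdot\xi+i\,\mathcal E(v)\xi\cdot\xi\big]
-(\xi\cdot n)\,\gamma(P)\,\mathcal H^1|_{\partial F}.
\tag{3.2}
$$

Let $G_l$ and $m_l$ be the Fourier coefficients in $\vartheta$ of $G$ and of the right-hand side. Set $z=x_1+ix_2$, $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$. Then $\xi\cdot\nabla=e^{i\vartheta}\partial+e^{-i\vartheta}\bar\partial$, and so

$$
\partial G_{l-1}+\bar\partial G_{l+1}=m_l .
\tag{3.3}
$$

*Step 2: the high modes are controlled without the normal trace.* We claim that

$$
\sum_{l\ge5}|m_l|(\mathbb R^2)\le CM .
\tag{3.4}
$$

By the Cauchy–Schwarz inequality and Parseval's identity, a periodic Lipschitz function $g$ satisfies $\sum_{l\ne0}|\hat g(l)|\le C\operatorname{Lip}(g)$. The bulk density in (3.2) is Lipschitz in $\vartheta$ with constant at most $C(|u|+|v|)(|\mathcal E(u)|+|\mathcal E(v)|)$. Its contribution therefore satisfies (3.4).

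At a boundary point with unit tangent $\tau$, write $P=as+ct$, where

$$
s=\xi\cdot n,\quad t=\xi\cdot\tau,\quad a=u\cdot n+i\,v\cdot n,\quad c=u\cdot\tau+i\,v\cdot\tau .
$$

Consider the Taylor remainder

$$
H(s,t)=\gamma(as+ct)-s^2\gamma(a)-st\,D\gamma(a)[c].
$$

We have $H(s,0)=0$ and $\partial_tH=(D\gamma(as+ct)-D\gamma(as))[c]$. Thus $|H|+|\partial_tH|\le C|c|^2$ on the unit circle, independently of $a$. Since $H$ is homogeneous of degree two, Euler's identity gives

$$
\nabla_{s,t}(sH)=(3H-t\,\partial_tH,\ s\,\partial_tH).
$$

Hence $sH$ is Lipschitz in $\vartheta$ with constant $C|c|^2$. The difference $s\gamma(P)-sH$ is a trigonometric polynomial of degree at most three and does not contribute to the modes $l\ge5$. This proves (3.4).

*Step 3: inversion.* We use the kernels $\Phi_j(z)=z^j/(\pi\bar z^{\,j+1})$, $j\ge0$, as in [19]. They satisfy

$$
|\Phi_j|=\frac1{\pi|z|},\qquad \partial\Phi_0=\delta_0,\qquad \partial\Phi_{j+1}+\bar\partial\Phi_j=0 .
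$$

The last identity is immediate away from the origin. No point mass arises, because the boundary terms on small circles are multiples of $\int_0^{2\pi}e^{i(2j+2)\vartheta}d\vartheta=0$.

All $G_l$ and $m_l$ have compact support. Convolving (3.3) with these kernels gives the telescoping sum

$$
\sum_{j=0}^{J}\Phi_j*m_{5+2j}=G_4+\bar\partial(\Phi_J*G_{6+2J}).
$$

By the Riemann–Lebesgue lemma and dominated convergence, $\|G_l\|_{L^1}\to0$. The last term therefore tends to zero in distributions. Since $\int_{B_r}(\pi|x-y|)^{-1}dx\le2r$ for every $y$, estimate (3.4) shows that the series converges in $L^1_{\rm loc}$ and that

$$
\int_{B_r}|G_4|\,dx\le CrM .
\tag{3.5}
$$

*Step 4: the fourth mode detects the determinant.* At a point of $F$, write $P=Ae^{i\vartheta}+Be^{-i\vartheta}$. Then

$$
u\wedge v=|A|^2-|B|^2,\qquad |u|^2+|v|^2=2(|A|^2+|B|^2).
$$

If $u\wedge v>0$, expanding the denominator in a geometric series gives

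$$
G_4=\frac1{2\pi}\int_0^{2\pi}\frac{(A+Be^{-2i\vartheta})^3}{\overline A+\overline Be^{2i\vartheta}}\,d\vartheta
=\frac1{\overline A}\Big(A-\frac{|B|^2}{\overline A}\Big)^3
=\frac{(u\wedge v)^3}{\overline A^{\,4}} .
$$

Thus $(u\wedge v)_+\le|G_4|^{1/3}(|u|^2+|v|^2)^{2/3}$ in $F$. Hölder's inequality and (3.5) prove (3.1) for the positive part. Exchanging $u$ and $v$ treats the negative part. ∎

### 3.2. Necessity of the determinant condition

**Proposition 3.1 (Restriction on all planar limits).** *Let $d=2$ and let $Q$ be attainable. There is $C$ such that, for all discs $B_r\subset\Omega$ and all $u,v\in\mathcal V$,*

$$
\int_{B_r}|u\wedge v|\,dx\le\Big(\frac K{2\mu}+Cr^{1/3}\Big)\big(Q(u)+Q(v)\big).
\tag{3.6}
$$

*Proof.* Let $D_{F_n}\to Q$ in $\mathcal Q_c$. Take recovery sequences $u_n,v_n$ and set $d_n=D_{F_n}(u_n)+D_{F_n}(v_n)$. In the porous region,

$$
\int_{\Omega\setminus F_n}|u_n\wedge v_n|\le\frac12\int_{\Omega\setminus F_n}\big(|u_n|^2+|v_n|^2\big)\le\frac K{2\mu}\,d_n .
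$$

Since $\|u_n\|^2+\|v_n\|^2\le d_n/c$, the quantity $M$ of Lemma 3.1 is at most $Cd_n$. Consequently,

$$
\int_{F_n\cap B_r}|u_n\wedge v_n|\le Cr^{1/3}d_n .
$$

Both sequences are divergence-free, so the div–curl lemma gives $u_n\wedge v_n\to u\wedge v$ in distributions. Lower semicontinuity of the total variation yields (3.6). ∎

*Proof of Theorem 2.1, (1) ⇒ (2).* Let $x_0$ be a Lebesgue point of $\mathbf K^{-1}$, and choose axes with $\mathbf K(x_0)=\operatorname{diag}(k_1,k_2)$. Fix a nonzero $\chi\in C_c^\infty(B_1)$ and put $\chi_r(x)=\chi((x-x_0)/r)$. Let $\sigma$ be a periodic Lipschitz function with $|\sigma'|=1$ almost everywhere. With $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$, define

$$
u=\frac{\sqrt{k_1}}m\operatorname{curl}\big(\chi_r\,\sigma(mx_2)\big),\qquad
v=\frac{\sqrt{k_2}}m\operatorname{curl}\big(\chi_r\,\sigma(mx_1)\big).
$$

These fields belong to $\mathcal V_0$. Up to errors $O(1/m)$, they equal $\pm\sqrt{k_1}\,\chi_re_1$ and $\pm\sqrt{k_2}\,\chi_re_2$. Letting $m\to\infty$ in (3.6) gives

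$$
\sqrt{k_1k_2}\int\chi_r^2\le\Big(\frac K2+C\mu r^{1/3}\Big)\int\chi_r^2\,\big(k_1(\mathbf K^{-1})_{11}+k_2(\mathbf K^{-1})_{22}\big).
$$

Dividing by $\int\chi_r^2$ and letting $r\to0$, we obtain $\sqrt{k_1k_2}\le K$. ∎

## 4. Construction of Darcy laws

Fix $V_0\in(0,|\Omega|)$, and let $\mathcal C_c$ be the closure of $\{D_F\in\mathcal Q_c:|F|=V_0\}$ in $\mathcal Q_c$. By metrizability, its elements are attainable with volume $V_0$.

Call a medium *$\Lambda$-regular* if $\mathbf K\le\Lambda I$ and

$$
\|u\|^2\le\Lambda\Big(E_F(u)+\int_{\Omega\setminus F}|u|^2\Big)\qquad\text{for all }u\in\mathcal V .
$$

We always take $\Lambda\ge\max\{1,K\}$. Such media belong to a class $\mathcal Q_c$ with $c$ determined by $\Lambda$. Successive approximations can therefore be combined by a diagonal argument whenever their regularity constants have a common bound.

A field is *piecewise constant* if it is constant on each of finitely many disjoint open sets covering the porous region up to a null set. Every permeability field is an almost everywhere limit of piecewise constant fields with values in its essential range. Lemma A.2 allows us to pass to such limits and to homogenize periodic permeabilities.

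We use two standard facts. On a bounded convex domain, a divergence-free $L^2$ field has the form $u=\operatorname{curl}A$ with $\|A\|_{H^1}\le C\|u\|_{L^2}$. Also, Korn's inequality modulo rigid motions has a uniform constant on a family of domains of unit size with uniform John constants [21].

### 4.1. Stacks of lenses

For $k>0$, $0<\theta\le1$ and a unit vector $e$, put

$$
\mathbf U(k,\theta,e)=\frac k\theta\,e\otimes e+k\theta\,(I-e\otimes e).
$$

**Lemma 4.1 (Lenses).** *Let $(F,\mathbf U(k,\theta,e))$ be $\Lambda$-regular, with $k,\theta,e$ piecewise constant and $\theta\ge\theta_0>0$. Its law is a limit of laws $D_{F_n,kI}$ of $C(\theta_0)\Lambda$-regular media. The sets $F_n$ are obtained from $F$ by adding fluid where $\theta<1$, and*

$$
|F_n|\to|F|+\int_{\Omega\setminus F}(1-\theta)\,dx .
$$

*Proof. Step 1: geometry.* Consider a cylinder $Z=\omega\times(0,\ell)$ compactly contained in a piece where $\theta<1$. Here $e=e_d$, $x=(x',x_d)$, and $\omega$ is a ball in $\mathbb R^{d-1}$. For fixed $M>0$, set

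$$
\rho(x')=\max\{\theta,\ 1-M\operatorname{dist}(x',\partial\omega)\}.
$$

With $h=\ell/n$ and $z_j=(j-\frac12)h$, add to $F$ the convex lenses

$$
L_j=\{x'\in\omega,\ |x_d-z_j|<h(1-\rho(x'))/2\},\qquad j=1,\dots,n.
$$

Their total volume is $\int_Z(1-\rho)$. For large $n$, Lemma A.1 applies with parameter $\theta_0$. The collars in that lemma are disjoint and porous, since $(1+\theta_0)(1-\theta)<1$. Thus (A.1) gives the stated regularity.

We show that the limit law has permeability $\mathbf U(k,\rho,e_d)$ in $Z$ and is unchanged elsewhere. The argument applies simultaneously to finitely many cylinders with disjoint closures. The lemma then follows from Lemma A.2 by letting $M\to\infty$ and exhausting the pieces by cylinders.

Let $\chi_n$ be the indicator of the porous part of $Z$, and define

$$
\phi_n(x)=\frac1{\rho(x')}\int_0^{x_d}\chi_n(x',s)\,ds\quad\text{in }Z,\qquad \phi_n(x)=x_d\quad\text{outside }Z .
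$$

This function is Lipschitz and equals $z_j$ on $L_j$. The integral over each full period is $h\rho$, so

$$
|\phi_n-x_d|+|\nabla'\phi_n|\le Ch,\qquad \partial_d\phi_n=\chi_n/\rho\quad\text{in }Z .
$$

*Step 2: the lower bound.* Let $u_n\rightharpoonup u$ with bounded energy. After extraction, $\chi_nu_n\rightharpoonup w$ in $Z$. By (A.2), the horizontal components $u_n'$ tend to zero in $L^2$ on the lenses. Hence $w'=u'$.

Testing $\operatorname{div}u_n=0$ with $(\phi_n-x_d)\varphi$, where $\varphi\in C_c^\infty(Z)$, gives $w_d=\rho u_d$. Now integrate the inequality $\chi_n|u_n|^2\ge2g\cdot\chi_nu_n-\chi_n|g|^2$ with $g=w/\rho$. Since $\chi_n\rightharpoonup\rho$ weakly-$*$,

$$
\liminf\int_Z\chi_n|u_n|^2\ge\int_Z\Big(\frac{|u'|^2}\rho+\rho\,u_d^2\Big).
\tag{4.1}
$$

The energy outside $Z$ is independent of $n$ and weakly lower semicontinuous. This proves (Γ1).

*Step 3: the upper bound.* By smoothing a local potential, we may assume that $u$ is smooth near $\overline Z$. For a Lipschitz function $\phi$, write $\tilde u(x)=u(x',\phi(x))$ and

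$$
u^\phi=\big(\partial_d\phi\;\tilde u',\ \ \tilde u_d-\nabla'\phi\cdot\tilde u'\big).
\tag{4.2}
$$

This Piola transform is divergence-free, by direct calculation for smooth $\phi$ and by approximation in general.

In $Z$ we have $u^{\phi_n}=(\chi_nu'/\rho,\ u_d)+O(h)$. Thus $u^{\phi_n}\rightharpoonup u$, and $\int_Z\chi_n|u^{\phi_n}|^2$ converges to the right-hand side of (4.1). On $L_j$ we have $u^{\phi_n}=w_j(x')e_d$, where $w_j=u_d(\cdot,z_j)$.

It remains to cancel the shear in the lenses, as in Kirchhoff plate theory. Choose $g\in C_c^\infty(-\frac12,\frac12)$ with $g(s)=s^2/2$ for $|s|\le(1-\theta)/2$. Let $\zeta(x')$ be a cutoff equal to one on $\overline\omega$ and supported close to it. Add to $u^{\phi_n}$ the fields

$$
\big(-h\,g'(s)\,\zeta\nabla'w_j,\ \ h^2g(s)\operatorname{div}'(\zeta\nabla'w_j)\big),\qquad s=(x_d-z_j)/h .
$$

They are divergence-free, have disjoint compact supports, and are uniformly $O(h)$. On $L_j$ the resulting field is

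$$
\big(-(x_d-z_j)\nabla'w_j,\ \ w_j+\tfrac12(x_d-z_j)^2\Delta'w_j\big),
$$

whose symmetric gradient is $O(h)$. The normals of $L_j$ are $\pm e_d+O(h)$, so the tangential trace is also $O(h)$. The total area of the lenses is $O(1/h)$. Their dissipation is therefore $O(h)$, which proves (Γ2). ∎

### 4.2. Small shells

For $0<k\le K$, let

$$
t(k)=\frac{(d-1)(K-k)}{(d-1)K+k}.
$$

The next construction uses the coated spheres of Hashin and Shtrikman [22]. Fluid shells take the place of insulating cores.

**Lemma 4.2 (Shells).** *Let $(F,kI)$ be $\Lambda$-regular, with $k\le K$ piecewise constant, and suppose that*

$$
0<V_0-|F|<\int_{\Omega\setminus F}t(k)\,dx .
\tag{4.3}
$$

*Then $D_{F,kI}\in\mathcal C_c$, where $c$ depends only on $\Lambda$ and the fixed data.*

*Proof.* In the pieces where $k<K$, choose finitely many disjoint closed balls $B_i$ of radii $r_i\le1/n$, covering all but measure $1/n$. Denote their centers by $x_i$. With $t=t(k)$ and $\tau=t^{1/d}$, add to $F$ the shells

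$$
S_i=\{s_n\tau r_i<|x-x_i|<\tau r_i\}.
$$

By (4.3), we can choose $s_n$ so that the new design $F_n$ has volume $V_0$, and then $s_n\to s\in(0,1)$. The tangential trace on a sphere defines a norm on rigid motions. Korn's inequality and scaling therefore give

$$
\int_{S_i}|u|^2\le Cr_i\,E_{S_i}(u).
\tag{4.4}
$$

In particular, $(F_n,KI)$ is $2\Lambda$-regular for large $n$. We show that $D_{F_n}\to D_{F,kI}$.

Let $B$ be the unit ball and $O=\{\tau<|x|<1\}$. For $a\in\mathbb R^d$, the function

$$
q_a(x)=\frac{a\cdot x}{1-t}\Big(1+\frac t{(d-1)|x|^d}\Big)
$$

is harmonic in $O$. Its radial derivative is zero on $|x|=\tau$ and equals $a\cdot x$ on $|x|=1$. Moreover, $q_a=(K/k)\,a\cdot x$ on $|x|=1$. Hence

$$
\int_O|\nabla q_a|^2=(K/k)\,|B|\,|a|^2 .
$$

Extend $q_a$ inward so that it vanishes for $|x|\le s_n\tau$ and has Lipschitz constant at most $C|a|$. If $v$ is divergence-free in $B$ with mean $a$, then

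$$
(K/k)|B||a|^2=\int_Bv\cdot\nabla q_a
\le\big((K/k)|B|\big)^{1/2}|a|\,\|v\|_{L^2(O)}+C|a|\,\|v\|_{L^2(\{s_n\tau<|x|<\tau\})}.
$$

Apply this estimate on each $B_i$ to a sequence $u_n\rightharpoonup u$ of bounded energy. By (4.4), the total contribution of the shells vanishes. The step functions formed by the means of $u_n$ converge weakly to $u$ on $\{k<K\}$. Weak lower semicontinuity now gives (Γ1).

For (Γ2), let $a_i$ be the mean of $u$ on $B_i$. In coordinates rescaled to $B$, write $u-a_i=\operatorname{curl}A_i$, and replace $u$ by

$$
1_O\nabla q_{a_i}+\operatorname{curl}(\chi A_i).
$$

Here $\chi$ vanishes for $|x|\le\tau$ and equals one near $\partial B$. The new field is divergence-free and vanishes on $S_i$. It has the same normal trace on $\partial B_i$ as $u$, and hence the same mean. The second terms have total squared norm at most $C\sum_i\int_{B_i}|u-a_i|^2$, which tends to zero. The modified fields therefore converge weakly to $u$, and their energies converge to $D_{F,kI}(u)$. ∎

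### 4.3. Attainment of the planar bound

*Proof of Theorem 2.1, (2) ⇒ (3).* By Lemma A.2, we may assume that $\mathbf K=\mathbf U(k,\theta,e)$ is piecewise constant with $k<K$ and $\theta\ge\theta_0$. The number $\theta_0$ depends only on the bounds of the original field.

We first realize the anisotropy with little fluid. Put $s=V_0/(2|\Omega|)$, and define $\theta'\in[s\theta_0,1]$ by

$$
1-s+s/\theta'=1/\theta .
$$

Take layers parallel to $e$, filled with $\mathbf U(k,\theta',e)$ and $kI$ in proportions $s$ and $1-s$. The arithmetic mean along the layers is $k/\theta$, and the harmonic mean across them is $k\theta$. Their homogenized permeability is thus $\mathbf K$. By Lemmas A.2 and 4.1, it remains to treat media $(F,kI)$ with $|F|<V_0$.

We next add fluid without changing the law. Put $\theta''=(1-V_0/|\Omega|)/2$. Consider the periodic checkerboard with values $\mathbf U(k,\theta'',e_1)$ and $\mathbf U(k,\theta'',e_2)$. It is invariant under a quarter turn about a vertex, so its homogenized tensor is isotropic. By Keller–Dykhne duality, a periodic symmetric planar tensor of constant determinant has a homogenized tensor with the same determinant [12, Chapter 3]. The checkerboard therefore homogenizes to $kI$.

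Let $t_*=\min t(k)>0$, and choose $V_1\in(|F|,V_0)$ with $V_0-V_1<t_*(|\Omega|-V_0)$. By the choice of $\theta''$, some half-plane cuts out a part $O$ of the porous region with

$$
|F|+(1-\theta'')|O|=V_1 .
$$

Use the checkerboards in $O$, and apply Lemmas A.2 and 4.1 again. This approximates $(F,kI)$ by media $(F',kI)$ with $|F'|\to V_1$. These media eventually satisfy (4.3), so Lemma 4.2 applies.

All regularity constants are bounded in terms of $\theta_0$, $V_0$ and the fixed data. Hence the original Darcy law belongs to some $\mathcal C_c$. Since (3) ⇒ (1) is immediate, Theorem 2.1 is proved. ∎

### 4.4. Darcy laws in three dimensions

In three dimensions, highly permeable rods can pass each other without crossing. This removes the determinant bound.

**Proposition 4.1 (Arbitrary permeability).** *Let $d=3$ and $\epsilon_*=\frac14\min\{V_0,|\Omega|-V_0\}$. For every $\Lambda$ there is $c>0$ such that $D_{F,\mathbf K}\in\mathcal C_c$ for all $\Lambda$-regular media with $|F|<\epsilon_*$.*

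*Proof.* We may assume that $\mathbf K$ is piecewise constant. On one piece, choose axes with $\mathbf K=\operatorname{diag}(k_1,k_2,k_3)$. Fix $\theta<1$, depending only on $\Lambda$ and the fixed data, so small that

$$
s_i:=k_i\theta/K<\min\{\pi/16,\ \epsilon_*/(3|\Omega|)\}.
$$

In the unit cell, place circular rods of cross-sectional areas $s_i$ around the lines $y_{i+1}=\frac14$, $y_{i+2}=\frac34$, with indices modulo three. Their closures are disjoint. Give the $i$th rod permeability $\mathbf U(K,\theta,e_i)$ and the remainder permeability $bI$, where $0<b<K$. Let $\mathbf K_b$ be the homogenized tensor.

A flux of mean $\xi$ can be carried by the field equal to $\xi_ie_i/s_i$ in the $i$th rod and zero elsewhere. The dual cell problem gives $\mathbf K_b^{-1}\le\mathbf K^{-1}$. Conversely, flattening $\xi\cdot y$ in the transverse variables near each rod gives a periodic gradient of mean $\xi$. It is bounded by $C|\xi|$ and equals $\xi_ie_i$ in the $i$th rod. The primal cell problem then yields

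$$
\mathbf K\le\mathbf K_b\le\mathbf K+CbI,
$$

with $C$ independent of $b$.

By Lemma A.2, it suffices to treat fine rod arrays with $b$ small. The union of $F$ and the rods has measure less than $2\epsilon_*$. Lemma 4.1 approximates such a medium by media $(F',kI)$ with $|F'|<2\epsilon_*<V_0$ and

$$
\int_{\Omega\setminus F'}t(k)\ge t(b)\,(|\Omega|-2\epsilon_*).
$$

Since $t(b)\to1$ as $b\to0$, the right-hand side exceeds $V_0$ for small $b$. Lemma 4.2 completes the proof. None of the regularity constants depends on $b$. ∎

## 5. Nonlocal laws in three dimensions

Throughout this section $d=3$. For $\delta>0$ and a closed subspace $X\subset\mathcal V$, let $Q_X(u)=\delta\|u\|^2$ on $X$ and $Q_X=+\infty$ elsewhere. We first attain these laws when $X$ has finite codimension. The strategy of building general nonlocal forms from elementary interactions follows [16, 17].

### 5.1. Flux functionals

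For $g\in C_c^\infty(\Omega)$, the weighted flux of $u\in\mathcal V$ through a coordinate plane is

$$
\int_{\{x_i=a\}}g\,u_i:=-\int_{\{x_i>a\}}u\cdot\nabla g .
\tag{5.1}
$$

It depends only on the restriction of $g$ to the plane.

Let $\Sigma_m\subset\Omega$ be finitely many disjoint closed squares in coordinate planes, with normals $n_m$. Let $\varphi_m$ be smooth and compactly supported in the relative interior of $\Sigma_m$. Given a partition of the indices into sets $I_1,\dots,I_N$, we call

$$
\ell_j(u)=\sum_{m\in I_j}\int_{\Sigma_m}\varphi_m\,u\cdot n_m,\qquad j=1,\dots,N,
$$

a *flux system*.

**Lemma 5.1 (Density of flux systems).** *Any $N$ bounded linear functionals on $\mathcal V$ can be approximated in norm by a flux system.*

*Proof.* It suffices to consider $(f_j,\cdot)$ with $f_j\in C_c^\infty(\Omega)^3$. Let $\zeta_j$ be a sawtooth function with slope one, jumps $-Ns$ at the points $(kN+j)s$, and $|\zeta_j|\le Ns$. Since $\operatorname{div}u=0$,

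$$
\int f_{j,i}u_i-Ns\sum_{k\in\mathbb Z}\int_{\{x_i=(kN+j)s\}}f_{j,i}u_i
=-\int\zeta_j(x_i)\,u\cdot\nabla f_{j,i}=O(s)\|u\| .
$$

Fix a small $s$. The edges of the grid of mesh $s$ have zero $H^1$ capacity. Hence $f_{j,i}$ is an $H^1$ limit of smooth functions, supported in its support, that vanish near these edges. By (5.1), the corresponding fluxes converge in norm. The new weights are supported in squares inside distinct open faces of the grid, and different $j$ use different faces. Summing over $i$ gives the required system. ∎

### 5.2. Realization of linear constraints

We place a thin fluid plate on each square. Fine ducts draw a small fraction of the flow from the plates into a sealed reservoir. Viscosity forces the ducts to sample the actual velocity, and mass conservation in the reservoir imposes the constraint.

**Lemma 5.2 (Flux constraints).** *For every $\delta>0$ there is $c>0$ with the following property. If $\ell_1,\dots,\ell_N$ is a linearly independent flux system and $X=\bigcap_j\ker\ell_j$, then $Q_X\in\mathcal C_c$.*

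*Proof. Step 1: a dense class of fields.* Join the rims of the squares indexed by $I_j$ by polygonal arcs in $\Omega$, obtaining a connected set $Y_j$ of rims and arcs. The arcs can be chosen pairwise disjoint and meeting the squares only at their endpoints. They leave each square within its plane, perpendicular to an edge. Put $Y=\bigcup_jY_j$ and $\Xi=Y\cup\bigcup_m\Sigma_m$. The open set $\Omega\setminus\Xi$ is connected.

We will use Bogovskii's theorem in the following form. On a connected finite union of open balls and boxes, every mean-zero $L^2$ function is the divergence of an $H_0^1$ field, with a linear bound [23, Section III.3].

Let $\mathcal D$ consist of the fields in $\mathcal V$ that are smooth near $\Xi$ and vanish near $Y$. To prove that $\mathcal D$ is dense, take $u\in\mathcal V$. Let $\chi$ be smooth, zero near $\Xi$ and equal to one near $\partial\Omega$. The function $u\cdot\nabla\chi$ has mean zero and compact support in $\Omega\setminus\Xi$. It is therefore the divergence of a field $z$ with compact support there. Then $\chi u-z$ vanishes near $\Xi$ and differs from $u$ by an element of $\mathcal V_0$.

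Moreover, smooth divergence-free fields with compact support in $\Omega\setminus Y$ are dense in $\mathcal V_0$. Indeed, an $L^2$ field orthogonal to them is a gradient on $\Omega\setminus Y$, and hence on $\Omega$ because $\mathcal H^2(Y)=0$. Thus $\mathcal D$ is dense.

We can consequently choose $z_i\in\mathcal D$ with $\ell_j(z_i)=\delta_{ij}$. It follows that $\mathcal D\cap X$ is dense in $X$.

*Step 2: the medium.* Near each square, use coordinates with $\Sigma_m=[0,L]^2\times\{0\}$ and $n_m=e_3$. For small $h$, define

$$
B_m=(0,L)^2\times(-3h,3h),\qquad
T_j=\{\operatorname{dist}(\cdot,Y_j)<5h\}\setminus\bigcup_m\overline B_m .
$$

The sets $T_j$ are connected and pairwise disjoint. Let $F_h$ be the union of the plates $(0,L)^2\times(-h,h)$.

For $m\in I_j$, the two boxes $(0,L)\times(L,L+h)\times\{h<\pm x_3<2h\}$ lie in $T_j$. Connect all these boxes by finitely many balls compactly contained in $T_j$. The resulting connected open set $W_j$ is the reservoir.

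Choose $A>\max|\varphi_m|$, and put $\psi^+=A+\varphi_m$ and $\psi^-=A$. For $\lambda=L/n$ and small $\kappa>0$, define the stripes

$$
S^\pm=\bigcup_{i=0}^{n-1}\{0<x_1-i\lambda<\kappa\lambda\,\psi^\pm(i\lambda,x_2),\ \ 0<x_2<L\}.
$$

For fixed $\kappa$, we have $\kappa^{-1}1_{S^\pm}\rightharpoonup\psi^\pm$ in $L^2$. By compact embedding, we may let $\kappa=\kappa_n\to0$ so slowly that, on every square,

$$
\kappa^{-1}1_{S^\pm}\to\psi^\pm\quad\text{in the dual of }H^{1/2}((0,L)^2).
\tag{5.2}
$$

Call $S^\pm\times\{h<\pm x_3<2h\}$ the *ducts* and $S^\pm\times\{2h<\pm x_3<3h\}$ the *caps*. Set

$$
Q_{h,n}(u)=E_{F_h}(u)+\delta\int_{\Omega\setminus F_h}|u|^2
$$

if the following two conditions hold, and $Q_{h,n}(u)=+\infty$ otherwise.

- $u=0$ in the caps and in each $T_j\setminus W_j$.
- $u_1=u_2=0$ in $((0,L)^2\setminus S^\pm)\times\{h<\pm x_3<3h\}$.

These conditions have the form $\Pi(x)u(x)=0$ for a field of orthogonal projections $\Pi$. Thus $Q_{h,n}$ is the increasing limit, as $M\to\infty$, of the laws $D_{F_h,\mathbf K}$ with $\mu\mathbf K^{-1}=\delta I+M\Pi$. By Lemma A.1, these media are $\Lambda$-regular with $\Lambda$ depending only on $\delta$ and the fixed data. For small $h$, Proposition 4.1 gives $Q_{h,n}\in\mathcal C_c$, with $c$ independent of $h$, $n$ and the flux system. Along a subsequence, $Q_{h,n}\to Q_h\in\mathcal C_c$.

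*Step 3: the lower bound.* Suppose that $Q_{h,n}(u)<\infty$. Let $G$ be the union of $W_j$ and the ducts with $m\in I_j$. The two conditions above make the normal flux vanish on the walls of $G$, except where the ducts meet the plates. Away from finitely many edges, $\operatorname{div}(1_Gu)$ is therefore the flux entering through those surfaces. The identity extends across the edges, because an $H^{-1}$ distribution supported on a compact set of zero capacity vanishes. Testing with the constant one gives

$$
\ell_j^n(u):=\frac1\kappa\sum_{m\in I_j}\Big(\int_{S^+}u_3(x',h)\,dx'-\int_{S^-}u_3(x',-h)\,dx'\Big)=0 .
\tag{5.3}
$$

The lateral faces of each plate are also sealed. Hence the total fluxes through its top and bottom agree.

If $Q_h(u)<\infty$, a recovery sequence for $u$ is bounded in $H^1(F_h)$. We may pass to the limit in (5.3) using (5.2). The terms containing $A$ cancel, leaving

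$$
\sum_{m\in I_j}\int\varphi_m\,u_3(x',h)\,dx'=0 .
$$

The weighted fluxes at heights $h$ and $0$ differ by $\int_{(0,L)^2\times(0,h)}u'\cdot\nabla'\varphi_m$. Thus, with $C$ independent of $h$,

$$
Q_h(u)<\infty\ \Longrightarrow\ |\ell_j(u)|\le C\sqrt h\,\|u\|
\quad\text{and}\quad Q_h(u)\ge\delta\int_{\Omega\setminus F_h}|u|^2 .
\tag{5.4}
$$

*Step 4: the upper bound.* Let $\phi(x_3)$ be zero for $|x_3|\le3h$, equal to $x_3$ for $|x_3|\ge4h$, and affine in between. For $u\in\mathcal D$ and small $h$, apply the transform (4.2) in each box $(0,L)^2\times(-4h,4h)$. Denote the result by $u^h$. Since $u$ vanishes near $Y$, the field $u^h$ belongs to $\mathcal V$ and vanishes in every $T_j$. In $B_m$ it equals $w(x')e_3$, where $w=u_3(\cdot,0)$. In particular,

$$
u^h\to u\ \text{ in }L^2,\qquad E_{F_h}(u^h)=O(h).
\tag{5.5}
$$

Fix $u\in\mathcal D\cap X$ and a small $h$. By (5.2), $\ell_j^n(v^h)\to\ell_j(v)$ for $v=u,z_1,\dots,z_N$. We can therefore choose $c_i^n\to0$ so that $v_n=u^h-\sum_ic_i^nz_i^h$ satisfies (5.3). Write again $v_n=w(x')e_3$ in $B_m$.

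We modify $v_n$ in the ducts. On a stripe of width $b(x_2)$, write $x_1=i\lambda+\sigma b(x_2)$ with $0<\sigma<1$, and set

$$
\mathbf g(x')=\frac{(\sigma b'(x_2),\,1)}{b(x_2)}\int_0^{x_2}b(y)\,w(i\lambda+\sigma b(y),y)\,dy .
$$

Then $\operatorname{div}'\mathbf g=w$. This field is tangent to the sides of the stripe, vanishes at $x_2=0$, and is bounded independently of $n$. Replace $v_n$ by zero in the caps, and by

$$
\big(\pm\mathbf g/h,\ \ (2-|x_3|/h)\,w\big)
$$

in the upper and lower ducts, respectively. The change has $L^2$ norm $O(\sqrt\kappa)$ for fixed $h$.

The modified field is divergence-free except for two families of surface sources, whose densities are $O(\sqrt\kappa)$ in $L^2$.

- The first family lies on the duct ends $x_2=L$, on the boundary of $W_j$. Its total strength for each $j$ is $-\kappa\ell_j^n(v_n)=0$.
- The second lies on the outer faces of the caps, with density $\pm w$. Its total strength is $\kappa\sum_j\ell_j^n(v_n)=0$.

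A surface source on a face of a box can be moved into the box by extending its density in the normal direction with a cutoff. Bogovskii's theorem then removes the first family by fields supported in the $W_j$.

The second family stays a fixed distance from the rims. Place boxes over its supports and connect them by balls in $\Omega\setminus\Xi$. For small $h$, this connected set can be chosen disjoint from all $B_m$ and $T_j$, and independent of $n$. The same procedure removes the second family within it.

All corrections are $O(\sqrt\kappa)$ in $L^2$, leave the plates unchanged, and respect the conditions defining $Q_{h,n}$. Consequently,

$$
Q_h(u^h)\le E_{F_h}(u^h)+\delta\|u^h\|^2 .
\tag{5.6}
$$

*Step 5: conclusion.* Let $h\to0$. Since $|F_h|\to0$, (5.4) gives (Γ1) with limit $Q_X$. Equations (5.5) and (5.6) give (Γ2) on $\mathcal D\cap X$. Hence $Q_h\to Q_X$, and $Q_X\in\mathcal C_c$. ∎

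### 5.3. Attainment of every law

*Proof of Theorem 2.2.* Let $Q\in\mathcal Q_\delta$, and take $c$ from Lemma 5.2. The response of $Q_X$ is $\delta^{-1}P_X$, where $P_X$ is the orthogonal projection onto $X$. The projection onto the common kernel of $N$ independent functionals depends continuously on them. Lemmas 5.1 and 5.2 therefore give $Q_X\in\mathcal C_c$ for every closed subspace $X$ of finite codimension.

We finish with Halmos's observation that projections are weakly dense among positive contractions [24]. The positive contraction $I-\delta R_Q$ is a weak limit of its finite-dimensional compressions. Write one of them as $\sum_{j=1}^N\lambda_j\,f_j\otimes f_j$, with orthonormal $f_j$ and $0\le\lambda_j\le1$. Choose an orthonormal family $(y_j^n)_{j,n}$ in $\mathcal V$ orthogonal to all $f_j$, and put

$$
f_j^n=\sqrt{\lambda_j}\,f_j+\sqrt{1-\lambda_j}\,y_j^n .
$$

The operators $\sum_jf_j^n\otimes f_j^n$ are orthogonal projections and converge weakly to the chosen compression. Thus $\delta R_Q$ is a weak limit of projections onto subspaces of finite codimension. It follows that $Q\in\mathcal C_c$. ∎

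## 6. Conclusions

At fixed material coefficients, a planar Stokes–Darcy mixture with a Darcy limit can gain permeability in one direction only by losing at least the same factor in the other. In three dimensions, symmetry and nonnegativity are the only restrictions on a bounded limiting response. A volume constraint changes neither conclusion. In particular, adding the Darcy and interface losses to the viscous-energy objective does not make the unrestricted design problem well posed.

The constructions use features much smaller than $\sqrt K$. They describe what the mathematical model admits, and they support imposing a minimum feature size when it represents a physical material. The results concern the sharp-interface model and weak $L^2$ convergence of velocities. For planar limits that are not Darcy laws, Proposition 3.1 gives a necessary condition, and a full characterization remains open.

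## Appendix A. Thin fluid layers and limits of permeabilities

**Lemma A.1 (Thin layers).** *For $\theta\in(0,1]$ there are $\epsilon_0,C>0$, depending only on $\theta,\mu,\beta$, with the following property. Let $0<h\le1$ and $a:\omega\to(0,h]$, and assume one of these alternatives:*

- *$\omega\subset\mathbb R^{d-1}$ is a ball, and $a$ is concave, vanishes on $\partial\omega$, and has Lipschitz constant $\epsilon\le\epsilon_0$;*
- *$\omega$ is a square of side at least $2h$, $a\equiv h$, and $\epsilon=0$.*

*Put $L=\{|x_d|<a(x')\}$, and let $L^+=\{a(x')<x_d<(1+\theta)a(x')\}$ be its collar. Every $L^2$ field that is divergence-free near $\overline{L\cup L^+}$ satisfies*

$$
\int_L|u|^2\le C\Big(hE_L(u)+\int_{L^+}|u|^2\Big),
\tag{A.1}
$$

$$
\int_L|u'|^2\le C\Big(hE_L(u)+\epsilon^2\int_L|u|^2\Big).
\tag{A.2}
$$

*Proof.* Cover $\omega$, with bounded overlap, by cubes $\Delta\subset\omega$ with center $y$ and half-side $a(y)$. In the first case this follows from Besicovitch's theorem, since $a(y)\le\epsilon\operatorname{dist}(y,\partial\omega)$. Let $P$ and $P^+$ be the parts of $L$ and $L^+$ over one cube. Rescale so that $y=0$ and $a(0)=1$. Then $|a-1|\le2\epsilon$ on $\Delta$, and the convex sets $P$ have uniform Korn and trace constants.

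Let $\Gamma$ be the union of the upper and lower faces of $P$, and set

$$
N=\|\mathcal E(u)\|_{L^2(P)}+\|P_\tau u\|_{L^2(\Gamma)} .
$$

Korn's inequality gives $u=\sigma e_d+r+z$, where $\sigma\in\mathbb R$, $r$ is a rigid motion with $r_d(0)=0$, and $\|z\|_{H^1(P)}\le CN$.

If the horizontal components of such an $r$ vanish on both flat faces $\Delta\times\{\pm1\}$, then they vanish everywhere, and $r=0$. These traces thus define a norm on a finite-dimensional space. The actual faces and their normals differ from the flat ones by $O(\epsilon)$. For small $\epsilon$, it follows that

$$
\|r\|_{L^2(P)}\le C\|P_\tau r\|_{L^2(\Gamma)}\le C(N+\epsilon|\sigma|).
$$

Therefore

$$
\|u-\sigma e_d\|_{L^2(P)}\le C(N+\epsilon|\sigma|).
\tag{A.3}
$$

In particular, $|\sigma|\le C(\|u\|_{L^2(P)}+N)$, and so $\|u'\|_{L^2(P)}\le C(N+\epsilon\|u\|_{L^2(P)})$.

Next, test $\operatorname{div}u=0$ with $\chi(x')g(x_d)$, where $\chi\in C_c^\infty(\Delta)$ has integral one. Take $g$ piecewise affine, supported in $[0,1+\theta/2]$, and equal to one on $[\frac12,1+\theta/4]$. For $\epsilon\le\theta/8$, the support lies in $\overline{P\cup P^+}$ and $g=1$ on the upper face. The field $\sigma e_d$ on $P$ then contributes exactly $\sigma$. Hence

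$$
|\sigma|\le C\|u-\sigma e_d\|_{L^2(P)}+C\|u\|_{L^2(P^+)} .
$$

Together with (A.3), this gives $\|u\|_{L^2(P)}\le C(N+\|u\|_{L^2(P^+)})$ for small $\epsilon$. Scaling back, using $a(y)\le h\le1$, and summing over the cubes proves both estimates. ∎

**Lemma A.2 (Limits with a fixed fluid region).** *Let $F$ be fixed, and let $\mathbf K_n$ and $\mathbf K_n^{-1}$ be uniformly bounded. Then $D_{F,\mathbf K_n}\to D_{F,\mathbf K}$ in each of the following cases.*

1. *$\mathbf K_n\to\mathbf K$ almost everywhere.*
2. *On each of finitely many disjoint open sets covering the porous region up to a null set, $\mathbf K_n(x)=\mathbf K^\#(nx)$ for a periodic field $\mathbf K^\#$, and $\mathbf K$ is its homogenized tensor.*

*Proof.* Let $u_n$ be the responses to a fixed force $f$. By Lemma 2.1, a subsequence converges weakly to some $u$ in $L^2(\Omega)$ and in $H^1(F)$. We may also assume that $g_n=\mu\mathbf K_n^{-1}u_n\rightharpoonup g$ in the porous region. It suffices to show that $g=\mu\mathbf K^{-1}u$. We can then pass to the limit in the weak formulation and use uniqueness.

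The first case follows from dominated convergence. In the second case, $\operatorname{curl}g_n=\operatorname{curl}f$ in the porous region. Let $p_n$ be the rescaled periodic gradient of mean $\xi$ that solves the cell problem. Then $\mathbf K_np_n$ is divergence-free and converges weakly to $\mathbf K\xi$. Apply the div–curl lemma [25, Chapter 1] to both sides of

$$
\mu\,u_n\cdot p_n=g_n\cdot\mathbf K_np_n .
$$

This gives $\mu\,u\cdot\xi=g\cdot\mathbf K\xi$ for every $\xi$, as required. ∎
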